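# Minimax Rates for Offline Post-Training from an Imperfect Pretrained Model: When Exponential Reward Weighting Outperforms Reward-Linear RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative recommender can be post-trained from logs by RLHF or by exponential reward-weighted supervised fine-tuning (Exp-RSFT). We ask which approach is statistically better in the worst case, and whether any method improves on both. The setting is a contextual bandit with $n$ logged rewards in $[0,R_{\max}]$ and $\sigma$-sub-Gaussian noise. At every context, the log-odds of the pretrained model are within $B$ of those of the unknown logging policy. A class of $N$ policies contains the KL-regularized optimum at temperature $\lambda$, and no correct reward model is assumed. With $L=R_{\max}/\lambda$, $D=(\log N)/n$ and coverage coefficient $2\le C\le e^{L/2}$, we prove that the minimax total variation error is, up to universal constants,

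$$
\min\Big\{1,\;\; L\big(B+\sqrt{CD}\big),\;\; \inf_{0<\theta\le1}\Big[\frac{1-\theta}{\theta}B+\frac{\theta\sigma^2}{\lambda^2}+\frac{\sqrt{C^{1-\theta}e^{\theta L}D}}{\theta}\Big]\Big\}.
$$

Policy-gradient weights attain the second term. Exponential weights that blend the observed reward with the policy's own implicit reward attain the third. When the second term is at most one, it can be improved by an unbounded factor exactly when $B\gg\sigma^2/R_{\max}^2+\sqrt{CD}$. The guarantees are statistical: the algorithms compare all pairs of candidate policies.

## 1. Introduction

Generative recommenders are pretrained by cloning logged behavior, and then post-trained on feedback such as ratings or watch time. Chidambaram et al. (2026) propose to carry out the second step by SFT with weights $\exp(r/\lambda)$. In their experiments this method beats PPO, DPO and linear reward weighting. Their theory concerns the exact tilted policy, formed from a noisy reward for every item in a given context. It does not address generalization across contexts, and it contains no lower bound for a competing method. The comparison in their title is therefore open as a mathematical question.

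Three features of the problem make this comparison delicate.

- **Imperfect Pretraining.** Propensities are unavailable, but the pretrained model approximates them. A method must decide how far to trust that approximation.
- **Unique Contexts.** User histories rarely repeat. The reward level of a context cannot be estimated, and it may be correlated with the pretraining error.
- **Unequal Noise.** Some items receive more variable feedback than others, and a convex weight favors those items.

We study a model with all three features. Rewards are bounded, the pretraining error is at most $B$ at every context, and a finite policy class contains the target. Unless stated otherwise, the coverage coefficient satisfies $2\le C\le e^{L/2}$. Our contributions are as follows.

- **The minimax rate, in all parameters at once.** We prove the formula in the abstract for every sample size, with no logarithmic gap and no dependence on catalog size (Theorem 4.6). It is attained by one family of weights that runs from the policy gradient at $\theta=0$ to Exp-RSFT at $\theta=1$. If the other parameters are known, $B$ need not be, at a $\log\log n$ cost (Proposition 4.9).
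- **A criterion for when exponential weighting wins.** In a statistical query model, every method that uses rewards linearly has worst-case error of order at least $\min\{1,BL\}$, even without noise (Theorem 4.7). This covers squared-loss reward models followed by any policy optimizer. When the linear rate is at most one, the ratio $B/(\sigma^2/R_{\max}^2+\sqrt{CD})$ decides whether it can be beaten (Corollary 4.8).
- **The exact error at low temperature.** For noiseless rewards, classes of bounded size with bounded log-ratios to the pretrained model, and $n=\lceil e^{\alpha L}\rceil$, we compute the worst-case limit of the minimax error as $L\to\infty$. It has phase transitions at $\alpha=1/2$ and $\alpha=1$ (Theorem 4.10).

## 2. Related Literature

Exponential weighting appears in reward-weighted regression (Peters & Schaal, 2007), in its advantage-weighted successors (Peng et al., 2019; Nair et al., 2020), and in recommendation (Liang & Vlassis, 2022). Russo (2026) identifies the trust-region problem solved by success conditioning. Shu et al. (2026) analyze exponential weights when several rollouts per prompt are drawn from the reference policy. Sanokowski et al. (2026) point out that omitting the normalizer reweights contexts. None of these gives a minimax comparison under an inexact reference policy.

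The closest minimax theory is that of Zhao et al. (2025) for KL-regularized offline bandits. They assume that the known reference policy generated the data and that a reward class is realizable. At $B=0$, our rate $L\sqrt{CD}$ has the form of their lower bound, translated to total variation. The other terms of our formula have no counterpart there. Lee et al. (2026) show that pointwise reward regression can fail when an unmodeled context baseline is correlated with the logged actions. They study pairwise losses on several actions per context, whereas our lower bounds use contexts that never repeat.

The term $BL$ is a product of two nuisance errors, as in doubly robust estimation. Jin, Mackey & Syrgkanis (2025) show that such a product is unavoidable in the partially linear model with a binary treatment, bounded outcomes and mean-square nuisance errors. In our model the product is unavoidable when the noise is unrestricted, but can be beaten when the noise is small. Our bound on the pretraining error is an odds-ratio sensitivity model of the kind used by Kallus & Zhou (2018). Rosenbaum (2010) observed that tests emphasizing large responses can tolerate more bias of this type, which is a qualitative precursor of our upper bounds.

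Several tools are borrowed. Selection by pairwise tests follows Birgé (2006) and Baraud, Birgé & Sart (2017). Hiding nuisance parameters among many contexts goes back to Robins & Ritov (1997). Our blended weight is related to importance-weighted SFT (Qin & Springenberg, 2025), and its fixed point has the form of classifier-free guidance (Ho & Salimans, 2022). To our knowledge, its optimality and the matching lower bounds are new.

## 3. Background

### 3.1 Problem Setting

A *problem* consists of a finite context set $\mathcal S$, a finite catalog $\mathcal A$, a positive pretrained policy $\pi_0$, and a class $\Pi$ of at most $N$ policies, where $N\ge2$. The learner knows the problem.

An *instance* consists of a context distribution $d_0$, a positive logging policy $\pi_\beta$, and a reward law on $[0,R_{\max}]$ with mean $r^*(s,a)$ for each pair $(s,a)$. The learner sees only $n$ independent triples $(s_i,a_i,r_i)$ from the instance.

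As in Chidambaram et al. (2026), the goal is to maximize $\mathbb E_\pi[r^*]-\lambda D_{\rm KL}(\pi\|\pi_\beta)$. The maximizer is

$$
\pi^*(a|s)=\pi_\beta(a|s)\,e^{r^*(s,a)/\lambda-V(s)},\qquad V(s)=\log\sum_a\pi_\beta(a|s)e^{r^*(s,a)/\lambda}.
$$

Write $y=r/\lambda$, $L=R_{\max}/\lambda$ and $u=\log(\pi_\beta/\pi_0)$. Then $V\in[0,L]$ and

$$
r^*/\lambda=\log(\pi^*/\pi_0)-u+V. \tag{1}
$$

Neither $u$ nor $V$ is assumed to have any learnable structure.

We measure error by $\|\pi-\pi^*\|=\mathbb E_{s\sim d_0}D_{\rm TV}(\pi(\cdot|s),\pi^*(\cdot|s))$. A policy with error $\epsilon$ has expected reward within $R_{\max}\epsilon$ of that of $\pi^*$. By Pinsker's inequality, it loses at least $2\lambda\epsilon^2$ in the regularized objective.

For a function of the item, let $\operatorname{osc}f=\max_af-\min_af$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

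### 3.2 Blended Exponential Reward-Weighted Policy Optimization

Exp-RSFT maximizes $\sum_ie^{y_i}\log\pi(a_i|s_i)$. A policy $\pi$ also has an implicit reward $\lambda\log(\pi/\pi_0)$ (Rafailov et al., 2023). Exponentiating a blend of the observed and implicit rewards gives

$$
w_\theta^\pi=e^{\theta y}(\pi/\pi_0)^{1-\theta},\qquad 0<\theta\le1.
$$

At $\theta=0$ we use the derivative of this expression in $\theta$:

$$
w_0^\pi=(\pi/\pi_0)\big(y-\log(\pi/\pi_0)\big).
$$

**Observation 3.1 (From RLHF to Exp-RSFT).**

1. **Endpoints.** The weight $w_1^\pi$ is that of Exp-RSFT. The weight $w_0^\pi$ is that of the importance-sampled KL-regularized policy gradient, with $\pi_0$ standing in for $\pi_\beta$.
2. **Fixed point.** Let $q_\theta=\pi_\beta\,\mathbb E[e^{\theta y}|s,a]$. For $\theta>0$, the positive solution of $\pi\propto\pi_\beta\,\mathbb E[w^\pi_\theta|s,a]$ is $\pi\propto\pi_0(q_\theta/\pi_0)^{1/\theta}$. This is Exp-RSFT at the higher temperature $\lambda/\theta$, with its change in logits scaled by $1/\theta$.

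To compare two policies $p$ and $p'$, define

$$
m=\frac{p+p'}2,\qquad t=\frac{p-p'}{p+p'},\qquad \Delta(s)=\sum_am\,t^2,
$$

with $0/0=0$. Here $t$ is the derivative of the log-likelihood at $m$ in the direction of $p$. For a threshold $\tau$, the evidence for $p$ against $p'$ is

$$
T_{p,p'}(s,a,r)=\mathbf 1\{\Delta(s)\ge\tau^2\}\;w_\theta^m\;t.
$$

The threshold removes contexts in which the two policies differ by less than the bias. Without it, a few heavily weighted contexts of this kind could decide the comparison.

> **Algorithm 1: Blended Reward Weighting**
>
> **Input:** data, $\pi_0$, $\Pi$, $\lambda$, $L$, $C$, blend $\theta\in[0,1]$, threshold $\tau$.
>
> 1. Keep the policies with $\pi\le C\pi_0$. If $\theta=0$, also require $\pi\ge e^{-L-1}\pi_0$.
> 2. For every remaining pair, compute the sample mean $\widehat T_{p,p'}$.
>
> **Output:** $\hat\pi\in\arg\min_p\max_{p'}\widehat T_{p',p}$.

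## 4. Theoretical Analysis

A standard likelihood argument covers plain Exp-RSFT when there is no noise (proof in Appendix A.1).

**Proposition 4.1 (Noiseless Exp-RSFT).** *Suppose that $r=r^*(s,a)$ and $\pi^*\in\Pi$. With probability at least $1-\delta$, Exp-RSFT over $\Pi$ has error at most $\sqrt{2e^L\log(N/\delta)/n}$.*

This bound makes no use of the pretrained model, and it is vacuous until $n$ exceeds $e^L$. The general analysis rests on three assumptions.

**Assumption 4.2 (Noise).** Given $(s,a)$, the noise $\xi=r-r^*(s,a)$ satisfies $\mathbb Ee^{z\xi}\le e^{z^2\sigma^2/2}$ for all real $z$. Its law may depend on $(s,a)$. We write $\nu=\sigma/\lambda$.

**Assumption 4.3 (Pretraining Accuracy).** At every context, $\operatorname{osc}\log(\pi_\beta/\pi_0)\le B$.

**Assumption 4.4 (Realizability and Coverage).** We have $\pi^*\in\Pi$ and $\pi^*\le C\pi_0$.

Except in Theorem 4.10, we take $2\le C\le e^{L/2}$ throughout. The upper bound tolerates approximate realizability (proof in Appendix A.2).

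**Theorem 4.5 (Error of Blended Weighting).** *Let Assumptions 4.2 and 4.3 hold. Suppose that some $\pi^\circ\in\Pi$ satisfies $\pi^\circ\le C\pi_0$ and $\operatorname{osc}\log(\pi^*/\pi^\circ)\le\eta$ at every context. Let $x=\log(N/\delta)$. Each of the following bounds holds with probability at least $1-\delta$.*

*(a) For $\theta\in(0,1]$, set $b=\frac{1-\theta}\theta B+\theta\nu^2+\eta$ and $\tau=4b$. Then*

$$
\|\hat\pi-\pi^*\|\le5b+\frac{23}\theta\sqrt{\frac{C^{1-\theta}e^{\theta L}x}n}.
$$

*Assumption 4.3 is not needed when $\theta=1$.*

*(b) For $\theta=0$, set $b=BL+\eta$ and $\tau=10b$. Then*

$$
\|\hat\pi-\pi^*\|\le11b+44L\sqrt{Cx/n}.
$$

Raising $\theta$ reduces reliance on the pretrained model, at the price of more sensitivity to noise and heavier weights. RLHF often regularizes toward $\pi_0$ instead of $\pi_\beta$. The two optima differ by at most $B$ in log-odds, so the choice $\eta=B$ allows $\pi^\circ$ to be that other optimum.

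Our main result is that no algorithm achieves a better tradeoff. Define

$$
\mathfrak M=\sup_{\text{problems}}\ \inf_{\hat\pi}\ \sup_{\text{instances}}\ \mathbb E\|\hat\pi-\pi^*\|,
$$

where instances satisfy Assumptions 4.2–4.4. The learner may be randomized and may output any policy. With $D=(\log N)/n$, put

$$
\mathcal E_{\rm lin}=L(B+\sqrt{CD}),\qquad \mathcal E_\theta=\frac{1-\theta}\theta B+\theta\nu^2+\frac{\sqrt{C^{1-\theta}e^{\theta L}D}}\theta .
$$

**Theorem 4.6 (Minimax Rate).** *For all $n\ge1$, $N\ge2$, $B\ge0$, $\sigma\ge0$ and $2\le C\le e^{L/2}$,*

$$
\mathfrak M\ \asymp\ \mathcal E:=\min\Big\{1,\ \mathcal E_{\rm lin},\ \inf_{0<\theta\le1}\mathcal E_\theta\Big\}.
$$

*The lower bound holds with three items.*

The proof, in Appendix A.3, uses two constructions. In the first, contexts lie along a continuum of reward levels, and a small logging bias at each level cancels the evidence about which item is better. Evidence survives only near the ends of the reward range, where data are scarce. In the second, item-dependent noise removes the evidence entirely.

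We next show that the term $BL$ is a limitation of a whole class of methods. Call a method *reward-linear* if it accesses the instance through at most $Q$ adaptive queries

$$
\mathbb E\big[g_0(s,a)+g_1(s,a)\,r/R_{\max}\big],\qquad |g_0|,|g_1|\le1,
$$

each answered to within a tolerance $\gamma>0$. It may also know $d_0$. This is a statistical query idealization (Kearns, 1998). It covers gradient training of any reward model under squared loss, followed by PPO or DPO against that model. It also covers importance-sampled policy gradients and linear reward-weighted SFT.

**Theorem 4.7 (Error Floor for Reward-Linear Methods).** *Let $B>0$ and $2\le C\le e^{L/2}$. For every $Q$ and $\gamma>0$ there is a problem with two policies and three items with the following property. Every reward-linear method has expected error $\gtrsim\min\{1,BL\}$ on some noiseless instance satisfying Assumptions 4.3 and 4.4, for some valid answers to its queries.*

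The proof is in Appendix A.4. On the same instances, Proposition 4.1 shows that the error of Exp-RSFT tends to zero uniformly in the number of contexts. The next result locates the boundary between the two approaches (proof in Appendix A.5).

**Corollary 4.8 (When Exponential Weighting Wins).** *In the setting of Theorem 4.6, suppose that $\mathcal E_{\rm lin}\le1$, and let*

$$
\kappa=\frac B{\sigma^2/R_{\max}^2+\sqrt{CD}}.
$$

*Then*

$$
\frac{\mathcal E_{\rm lin}}{1+\kappa}\ \lesssim\ \mathfrak M\ \lesssim\ \frac{\mathcal E_{\rm lin}}{\log(e+\kappa)}.
$$

*If also $\sigma=0$ and $1\le\log\kappa\le L/8$, then $\mathfrak M\asymp BL/\log\kappa$.*

The policy-gradient rate is therefore optimal when $\kappa$ is bounded, and exponential weights improve on it by an unbounded factor when $\kappa\to\infty$. The ratio $\kappa$ compares the pretraining error with the relative noise variance and the sampling error. The temperature enters it only through the coverage coefficient.

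Since the logging policy is inaccessible, $B$ will usually be unknown. The blend can be chosen from the logs (proof in Appendix A.6).

**Proposition 4.9 (Unknown Pretraining Accuracy).** *In the setting of Theorem 4.6, there is an algorithm that is given $\lambda,R_{\max},\sigma,C$ and $\delta$, but not $B$, with the following guarantee. With probability at least $1-\delta$, its error is $\lesssim\mathcal E$ with $D$ replaced by $\log(N\log(4n)/\delta)/n$.*

Finally, the noiseless problem can be solved with the exact constant at low temperature (proof in Appendix A.7).

**Theorem 4.10 (Exact Low-Temperature Limit).** *Fix $B>0$, $\alpha>0$ and $\sigma=0$, and let $n=\lceil e^{\alpha L}\rceil$. Let $\mathfrak M^\circ$ be the minimax error over problems in which every $\pi\in\Pi$ satisfies $1/C\le\pi/\pi_0\le C$. Then*

$$
\sup_{N,C}\liminf_{L\to\infty}\mathfrak M^\circ=\sup_{N,C}\limsup_{L\to\infty}\mathfrak M^\circ=\tanh\frac{b(\alpha)}4,
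\qquad
b(\alpha)=\begin{cases}B/(2\alpha),&\alpha\le\frac12,\\ B(1-\alpha)/\alpha,&\frac12\le\alpha\le1,\\ 0,&\alpha\ge1.\end{cases}
$$

For $1/2\le\alpha\le1$, the estimator in the proof weights at a temperature close to $R_{\max}/\log n$ and then rescales the logits. For $\alpha<1/2$, it switches to a negative temperature on groups of contexts whose rewards are mostly low, and so learns from their worst outcomes.

## 5. Extension to Trajectories and Baselines

The bounds do not depend on $|\mathcal A|$. They therefore apply when an action is a sequence of $H$ choices with deterministic transitions, as in slate or token generation. The reward is then the return, and $B$, $C$ and $\sigma$ refer to whole sequences. If each step has reward at most $R_{\rm step}$, then $L=HR_{\rm step}/\lambda$. The lower bounds also apply: let only the first step offer a choice, and divide the reward equally among the steps.

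Chidambaram et al. (2026) omit the value function because a context baseline leaves $\pi^*$ unchanged. A baseline can nevertheless change the sample complexity by a factor exponential in $L$, and hence in $H$ (proof in Appendix A.8).

**Corollary 5.1 (Cost of Omitting the Baseline).** *Let $B=1$, $C=2$, $\sigma=0$, $L\ge2$ and $\epsilon\in(0,1]$. If $n\le e^{L/(1+\epsilon)}\log N/(104\epsilon^2)$, there is a family of instances on which every learner has worst-case expected error at least $\epsilon/20$. On this family, Exp-RSFT supplied with the baseline $\min_ar^*(s,a)$ has error at most $\sqrt{2e^2\log(N/\delta)/n}$ with probability at least $1-\delta$.*

## 6. Limitations

Assumption 4.3 holds at every context. Pretraining usually controls only an average error, and we do not determine the rate under that weaker condition. The rates are worst-case over problems, so structure in the logging policy, the baseline or the noise may permit faster learning. Theorem 4.7 does not cover reward models trained on nonlinear transformations of the reward, although Theorem 4.6 does. Algorithm 1 compares all pairs of policies, and we prove nothing about gradient training with the blended weight. We do not treat stochastic transitions, and we report no experiments.

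## Impact Statement

This work is theoretical. Its guarantees concern the logged reward, which may differ from the interests of the users who produced it.

## A. Proofs

Let $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use three standard facts: $D_{\rm TV}\le\mathsf H$, the quantity $\mathsf H^2$ is subadditive over products, and it does not increase under measurable maps.

We also use the known inequality (see Cohen & Fausti, 2023)

$$
\operatorname{osc}\log(p/q)\le b\quad\Longrightarrow\quad D_{\rm TV}(p,q)\le\tanh(b/4). \tag{2}
$$

To verify it for $b>0$, suppose that $p/q\in[z,ze^b]$. Convexity gives $\mathbb E_q(p/q-1)_+\le\frac{(1-z)(ze^b-1)}{z(e^b-1)}$. The right side is largest at $z=e^{-b/2}$, where it equals $\tanh(b/4)$.

### A.1 Proposition 4.1 Proof

Let $w=e^{y-L}\in(0,1]$, so that $z^w\le1+w(z-1)$ for $z\ge0$. Since $\pi_\beta w=e^{V-L}\pi^*$ and $V\ge0$, every policy $\pi$ satisfies

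$$
\mathbb E(\pi/\pi^*)^{w/2}\le1-\tfrac12\mathbb E_s\big[e^{V-L}\mathsf H^2(\pi,\pi^*)\big]\le\exp\big(-\tfrac12e^{-L}\|\pi-\pi^*\|^2\big).
$$

By Markov's inequality, the weighted likelihood of $\pi$ reaches that of $\pi^*$ with probability at most $\exp(-\frac n2e^{-L}\|\pi-\pi^*\|^2)$. A union bound over $\Pi$ completes the proof. ∎

### A.2 Theorem 4.5 Proof

**Step 1: Selection.** Suppose that $\pi^\circ$ is kept by Algorithm 1. Suppose also that, for some $v>0$, every $T=T_{\pi^\circ,p'}$ satisfies

$$
|T|\le v,\qquad\mathbb ET^2\le v\,\mathbb ET. \tag{3}
$$

In particular $\mathbb ET\ge0$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, all these statistics satisfy

$$
\widehat T\ge\mathbb ET-\sqrt{2vx\,\mathbb ET/n}-\frac{4vx}{3n}\ge\frac{\mathbb ET}2-\frac{3vx}n .
$$

Because $T_{p',p}=-T_{p,p'}$, it follows that $\max_{p'}\widehat T_{p',\pi^\circ}\le3vx/n$. The definition of $\hat\pi$ then gives $\widehat T_{\pi^\circ,\hat\pi}\le3vx/n$. Hence, with the expectation over a fresh sample,

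$$
\mathbb ET_{\pi^\circ,\hat\pi}\le12vx/n. \tag{4}
$$

**Step 2: Elementary facts.** Fix a context and take $p=\pi^\circ$. Then

$$
\pi^\circ=m(1+t),\qquad\sum_amt=0,\qquad D_{\rm TV}(p,p')=\sum_am|t|\le\sqrt\Delta .
$$

For $t\in(-1,1]$ and $\theta\in(0,1]$,

$$
t\log(1+t)\ge t^2\log2,\qquad t\big((1+t)^\theta-1\big)\ge\theta t^2\log2. \tag{5}
$$

For $t\ge0$, these follow from $(1+t)^\theta-1\ge\theta\log(1+t)\ge\theta t\log2$. For $t<0$, they follow from $\log(1+t)\le t$ and $(1+t)^\theta\le1+\theta t$.

Let $u^\circ=\log(\pi^*/\pi^\circ)$. The log-ratio of two probability vectors has nonnegative maximum and nonpositive minimum. Hence $|u|\le B$ and $|u^\circ|\le\eta$. By (2),

$$
\|\hat\pi-\pi^*\|\le\eta/4+\tau+\big(\mathbb E[\Delta\mathbf 1\{\Delta\ge\tau^2\}]\big)^{1/2}, \tag{6}
$$

where $\Delta$ refers to the pair $(\pi^\circ,\hat\pi)$.

**Step 3: Part (a).** We may assume that $b\le1/4$, since the bound is otherwise trivial. By (1),

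$$
\pi_\beta\,\mathbb E[e^{\theta y}|s,a]=\pi_0^{1-\theta}(\pi^\circ)^\theta k,\qquad k=e^{\theta V+(1-\theta)u+\theta u^\circ}\,\mathbb E[e^{\theta\xi/\lambda}|s,a]. \tag{7}
$$

The last factor lies in $[1,e^{\theta^2\nu^2/2}]$, so $\operatorname{osc}\log k\le\theta b$. Let $\bar k=\max_ak$. Then $k\ge(1-\theta b)\bar k\ge\frac34\bar k$. Evaluating $k$ at an item with $u\ge0$ gives $\bar k\ge e^{-\eta}\ge3/4$.

In a context with $\sqrt\Delta\ge4b$, equations (5) and (7) give

$$
\begin{aligned}
\mathbb E[T|s]&=\sum_akmt\big((1+t)^\theta-1\big)+\sum_a(k-\bar k)mt\\
&\ge\tfrac34(\log2)\,\bar k\theta\Delta-\bar k\theta b\sqrt\Delta\ \ge\ \bar k\theta\Delta/4 .
\end{aligned}
$$

Let $M=C^{1-\theta}e^{\theta L}$. Since $0\le w_\theta^m\le M$,

$$
\mathbb E[T^2|s]\le M\sum_akm(1+t)^\theta t^2\le2M\bar k\Delta .
$$

In all other contexts $T=0$. Thus (3) holds with $v=8M/\theta$. By (4) and $\bar k\ge3/4$, we get $\mathbb E[\Delta\mathbf 1\{\Delta\ge\tau^2\}]\le512Mx/(\theta^2n)$. Now apply (6).

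**Step 4: Part (b).** We may assume that $b\le1/10$. Since $L\ge1$, both $B$ and $\eta$ are at most $1/10$. The policy $\pi^\circ$ is kept, because $\pi^\circ\ge e^{-\eta-B-L}\pi_0$. For kept pairs, $|y-\log(m/\pi_0)|\le3L$.

In a context with $\sqrt\Delta\ge10b$, equation (1) and $\sum_amt=0$ give

$$
\mathbb E[T|s]=\sum_ae^umt\log(1+t)+\sum_amt\big[e^u(u^\circ-u+V)-V\big].
$$

The bracket is at most $e^B(\eta+B)+(e^B-1)L\le3b$ in absolute value. By (5),

$$
\mathbb E[T|s]\ge0.6\Delta-3b\sqrt\Delta\ge\Delta/4 .
$$

Also $\mathbb E[T^2|s]\le9e^BCL^2\Delta\le10CL^2\Delta$ and $|T|\le3CL$. Thus (3) holds with $v=40CL^2$. Equation (4) gives $\mathbb E[\Delta\mathbf 1\{\Delta\ge\tau^2\}]\le1920CL^2x/n$, and (6) completes the proof. ∎

### A.3 Theorem 4.6 Proof

For the upper bound, apply Theorem 4.5 with $\eta=0$ and integrate over $\delta$.

For the lower bound, let $\ell=L-\log C$. Then $\ell\ge L/2>1/2$ and $C^{1-\theta}e^{\theta L}=Ce^{\theta\ell}$. All rewards below are in units of $\lambda$.

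**Step 1: Reduction to two items.** A *two-item model with gap $\epsilon$* is a probability distribution over types $z$. Each type specifies a logging distribution $\mu_z$ on $\{+1,-1\}$. For each item it also specifies a reward law with mean $y_z(a)$ and $\nu$-sub-Gaussian noise. All rewards lie in a common interval of length $\ell$, which we translate to $[0,\ell]$. Every type must satisfy

$$
\Big|\log\frac{\mu_z(+1)}{\mu_z(-1)}\Big|\le B,\qquad\log\frac{\mu_z(+1)}{\mu_z(-1)}+y_z(+1)-y_z(-1)=\epsilon. \tag{8}
$$

Let $P$ be the law of $(a,y)$ averaged over types, and let $\tilde P$ be the law of $(-a,y)$.

**Lemma A.1.** *If a two-item model with gap $\epsilon\in(0,1]$ has $\mathsf H^2(P,\tilde P)\le CD/8$, then $\mathfrak M\ge\epsilon/20$.*

*Proof.* Let $d=\lfloor\log_2N\rfloor\ge\frac12\log N$. Take $d$ blocks of $K$ contexts, with $d_0$ uniform. The items are $+1,-1,0$, and $\pi_0=(\frac1{2C},\frac1{2C},1-\frac1C)$.

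A context of type $z$ is defined as follows.

- Items $a=\pm1$ are logged with probability $\mu_z(a)/C$. Their rewards are those of the model, increased by $\log(C-1)$.
- Item $0$ is logged with probability $1-1/C$. Its reward is $\log\sum_{a=\pm1}\mu_z(a)e^{y_z(a)}$, with no noise.

All rewards lie in $[0,L]$. The ratios $\pi_\beta/\pi_0$ are $2\mu_z(+1)$, $2\mu_z(-1)$ and $1$, so Assumption 4.3 holds. By (8), the target is the same for every type:

$$
\Big(\frac1{2(1+e^{-\epsilon})},\ \frac1{2(1+e^\epsilon)},\ \frac12\Big).
$$

It is at most $C\pi_0$.

Assign independent types to all contexts. Draw $v$ uniformly from $\{\pm1\}^d$, and interchange items $+1$ and $-1$ in each block $j$ with $v_j=-1$. The target $\pi_v$ depends only on $v$. Take $\Pi=\{\pi_v\}$, which has at most $N$ members.

Some context repeats in the sample with probability at most $n^2/K$. Outside this event, the data can be coupled to equal data in which each observation receives a fresh type. In that experiment the observations are i.i.d. given $v$.

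The reward law of item $0$ does not depend on $v$. Flipping $v_j$ therefore changes the law of one observation by $\mathsf H^2(P,\tilde P)/(dC)$ in squared Hellinger distance. For $n$ observations the squared distance is at most $nD/(8d)\le1/4$, so the total variation distance is at most $1/2$.

The two possible targets on a block are at distance $\frac12\tanh(\epsilon/2)$. By the triangle inequality, any learner has expected error on that block at least $\frac12\cdot\frac12\tanh(\epsilon/2)\cdot(1-\frac12)$, on average over $v$. Averaging over blocks, as in Assouad's lemma, gives risk at least $\frac18\tanh(\epsilon/2)-n^2/K$. This exceeds $\epsilon/20$ for large $K$. ∎

**Step 2: Noiseless models.** We describe the construction for any finite catalog, because Appendix A.7 also uses it.

Let $f$ be a function on items with $\operatorname{osc}f\le\epsilon$, and put $\rho=B/\epsilon$. Choose a $\rho$-Lipschitz function $\psi$ and a cutoff $\chi:\mathbb R\to[0,1]$. Set $\phi(x)=x-\psi(x)$. For a type $z\in\mathbb R$, define

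$$
\mu_z(a)\propto e^{\psi(z+f(a))},\qquad y_z(a)=\phi(z+f(a)),
$$

with no noise. Then $\operatorname{osc}\log\mu_z\le B$ and $\mu_ze^{y_z}\propto e^f$.

Give $z$ the density proportional to $\chi(z)^2\sum_ae^{\psi(z+f(a))}$. With $x=z+f(a)$, the pair $(a,x)$ has density

$$
Z^{-1}e^{\psi(x)}\chi(x-f(a))^2, \tag{9}
$$

where $Z$ is the normalizer. The observed reward is $\phi(x)$. Thus $f$ affects the data only through the cutoff.

**Lemma A.2.** *Let $\epsilon\in(0,1]$ and $\rho=B/\epsilon$. There are noiseless two-item models with gap $\epsilon$ satisfying the following bounds.*

*(i) If $\rho\ge1$, then $\mathsf H^2(P,\tilde P)\le13\epsilon^2e^{-\rho\ell/(1+\rho)}$.*

*(ii) If $\rho\le1$ and $\epsilon\le\ell/10$, then $\mathsf H^2(P,\tilde P)\le720(\epsilon/\ell)^2e^{-\rho\ell/10}$.*

*Proof.* Take $f(a)=a\epsilon/2$, so that (8) holds. By (9),

$$
\mathsf H^2(P,\tilde P)\le\frac2Z\int e^{\psi(x)}\big(\chi(x-\epsilon/2)-\chi(x+\epsilon/2)\big)^2dx .
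$$

(i) Let $\phi(x)=\min\{\ell,(1+\rho)x_+\}$ and $x_1=\ell/(1+\rho)$. The function $\psi(x)=x-\phi(x)$ has successive slopes $1,-\rho,1$, and $\psi(x_1)=-\rho\ell/(1+\rho)$. Let $\chi$ equal one up to $x_1+1$ and fall linearly to zero at $x_1+2$.

Then $Z\ge2\int_{-\infty}^0e^xdx=2$. The difference of the cutoffs is at most $\epsilon$ in absolute value and vanishes outside $[x_1,x_1+5/2]$. The integral is therefore at most $\epsilon^2e^{5/2}e^{\psi(x_1)}$, and $e^{5/2}<13$.

(ii) Let $\psi(x)=-\rho|x|$. Then $\phi$ is nondecreasing and maps $[-\ell/2,\ell/2]$ onto an interval of length $\ell$. Let $\chi$ equal one on $[-\ell/4,\ell/4]$ and fall linearly to zero at $\pm\ell/3$. All values of $x$ then lie in $[-\ell/2,\ell/2]$.

The difference of the cutoffs is at most $12\epsilon/\ell$ in absolute value and vanishes for $|x|\le\ell/5$. The integral is at most $(12\epsilon/\ell)^2\ell e^{-\rho\ell/5}$. Restricting to $|x|\le\ell/10$ gives $Z\ge2(\ell/5)e^{-\rho\ell/10}$. Combining these bounds proves the claim. ∎

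**Step 3: A noisy model with no information.**

**Lemma A.3.** *Let $W\in[1/2,\ell]$ and $0<\epsilon\le10^{-4}\min\{1,BW,\nu^2/W\}$. There is a two-item model with gap $\epsilon$ and $P=\tilde P$.*

*Proof.* Let $J=\lceil W/\nu\rceil$ and $h=W/(4J)$. The type $j$ is uniform on $\{-J,\dots,J\}$. For $i\in\{-1,0,1\}$, type $j$ produces item $a$ and reward $(j+i)h$ with probability

$$
\tfrac16+\tfrac12a\,\zeta_{j,i}.
$$

This is a distribution whenever all $|\zeta_{j,i}|\le1/3$. The rewards span at most $(2J+2)h\le W$. Within a type they span $2h$, so by Hoeffding's lemma the noise is sub-Gaussian with parameter $h\le\nu$.

Write $x_j=\sum_i\zeta_{j,i}$ and $g_j=\zeta_{j,1}-\zeta_{j,-1}$. Then

$$
\mu_j(a)=\frac{1+ax_j}2,\qquad y_j(a)=jh+\frac{ahg_j}{1+ax_j}.
$$

The equality in (8) is equivalent to

$$
hg_j=(1-x_j^2)\big(\epsilon/2-\operatorname{artanh}x_j\big). \tag{10}
$$

Moreover, $P=\tilde P$ holds if $\sum_{j+i=k}\zeta_{j,i}=0$ for every $k$. We arrange this in two stages.

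*Matching mass and mean.* Let $m_2\ge1/3$ be the average of $(j/J)^2$. Let $\omega>0$ solve

$$
\tfrac\epsilon2(1-m_2\omega^2)=m_2\omega W/4,
$$

so that $\omega\le6\epsilon/W\le12\epsilon$. Set $x_j=-\omega j/J$ and define $g_j$ by (10). The logging log-odds are at most $2\operatorname{artanh}\omega\le18\epsilon/W\le B$ in absolute value, so (8) holds.

The function $(1-x^2)\operatorname{artanh}x$ is odd. The average of $hg_j$ is therefore $\frac\epsilon2(1-m_2\omega^2)$, while the average of $hjx_j$ is $-m_2\omega W/4$. Hence

$$
\sum_jx_j=0,\qquad\sum_j(jx_j+g_j)=0 .
$$

Let $\zeta^0_j=(-g_j/2,\,x_j,\,g_j/2)$ and $e_k=\sum_{j+i=k}\zeta^0_{j,i}$. The last display says that $\sum_ke_k=\sum_kke_k=0$.

*Cancelling the remainder.* Define $c_k=\sum_{k'}(k-k')_+e_{k'}$. Then $c_{k+1}-2c_k+c_{k-1}=e_k$, and the two vanishing moments give $c_k=0$ for $|k|>J$. Set

$$
\zeta_j=\zeta_j^0-c_j\,(1,-2,1).
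$$

This leaves $x_j$ and $g_j$ unchanged, and it makes $\sum_{j+i=k}\zeta_{j,i}=0$ for every $k$.

It remains to bound $\zeta$. Since $|(1-x^2)\operatorname{artanh}x|\le|x|$, we have $|g_j|\le(\epsilon/2+\omega)/h\le52\epsilon J/W$. For $|k|\le J$, type $j$ contributes at most $2J\omega+|g_j|\le64\epsilon J/W$ to $|c_k|$. Thus $|c_k|\le192\epsilon J^2/W$, and

$$
|\zeta_{j,i}|\le410\,\frac{\epsilon J^2}W\le410\Big(\frac{2\epsilon}W+\frac{2\epsilon W}{\nu^2}\Big)\le410\cdot6\cdot10^{-4}<\frac13 .\qquad∎
$$

Lemmas A.1 and A.3 give, for every sample size,

$$
\mathfrak M\gtrsim\min\{1,BW,\nu^2/W\}\qquad\text{for all }W\in[1/2,\ell]. \tag{11}
$$

**Step 4: Matching the upper bound.** Set $\epsilon=\mathcal E/2500$ and $\rho=B/\epsilon$. Note that $\epsilon\le\ell/10$. We show that $\mathfrak M\gtrsim\epsilon$ in each of three cases.

*Case $\rho\ge1$.* Take $\theta=\rho/(1+\rho)\ge1/2$. The first term of $\mathcal E_\theta$ equals $\epsilon$. Since $\mathcal E_\theta\ge\mathcal E$, one of the other two terms is at least $\mathcal E/3$.

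- If $\theta\nu^2\ge\mathcal E/3$, apply (11) with $W=1/2$.
- Otherwise $CD\ge\mathcal E^2e^{-\theta\ell}/36$. Lemma A.2(i) gives $\mathsf H^2\le CD/8$, and Lemma A.1 applies.

*Case $1/\ell\le\rho<1$.* Take $\theta=\rho/10$. The first term of $\mathcal E_\theta$ is at most $10\epsilon$, so again one of the other two is at least $\mathcal E/3$.

- If $\theta\nu^2\ge\mathcal E/3$, apply (11) with $W=1/\rho$. Here $BW=\epsilon$ and $\nu^2/W\ge\epsilon$.
- Otherwise $CD\ge\mathcal E^2e^{-\rho\ell/10}/(900\ell^2)$. Lemma A.2(ii) gives $\mathsf H^2\le\frac{720\cdot900}{2500^2}CD\le CD/8$, and Lemma A.1 applies.

*Case $\rho<\min\{1,1/\ell\}$.* Here $BL\le2B\ell<2\epsilon\le\mathcal E/2$. Since $\mathcal E_{\rm lin}\ge\mathcal E$, we obtain $CD\ge\mathcal E^2/(16\ell^2)$. Lemmas A.2(ii) and A.1 apply again. ∎

### A.4 Theorem 4.7 Proof

Take the model of Lemma A.3 with $W=\ell$, noise parameter $\sqrt\ell$, and $\epsilon=10^{-4}\min\{1,B\ell\}$. Embed it as in Lemma A.1, using one block of $K$ contexts and a sign $v$. Then replace every reward by its conditional mean. The instances become noiseless, and neither the targets nor the exact query values change.

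For a fixed query, the exact value is an average of $K$ independent terms in $[-2,2]$, one for each context. Its mean over the random types is the same for both signs, because $P=\tilde P$. By Hoeffding's inequality, that mean is a valid answer except with probability $2e^{-K\gamma^2/8}$.

Answer with this mean whenever it is valid, and with the exact value otherwise. Condition on the method's internal randomness, and consider the run in which every answer is the mean. The queries and output of this run depend on neither $v$ nor the types. The actual run agrees with it except with probability $2Qe^{-K\gamma^2/8}$.

The two targets are at distance $\frac12\tanh(\epsilon/2)$. The average error is therefore at least $\frac14\tanh(\epsilon/2)-2Qe^{-K\gamma^2/8}$, which is $\gtrsim\min\{1,BL\}$ for large $K$. ∎

### A.5 Corollary 4.8 Proof

Write $z=\sqrt{CD}$ and $q=\sigma^2/R_{\max}^2$, so that $\nu^2=L^2q$.

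*Lower bound.* The last term of $\mathcal E_\theta$ is at least $\theta^{-1}e^{\theta L/4}z\ge Lz/4$. If $\theta\le1/(2L)$, the first term is at least $BL$. Otherwise the second term is at least $Lq/2$. Hence

$$
\mathcal E_\theta\gtrsim L(\min\{B,q\}+z)\ge\mathcal E_{\rm lin}/(1+\kappa).
$$

*Upper bound.* For $\kappa\le e$, the bound $\mathfrak M\lesssim\mathcal E_{\rm lin}$ suffices. For $\kappa\ge e$, take $\theta=\min\{1,(\log\kappa)/L\}\ge1/L$. Since $q,z\le B/\kappa$,

$$
\mathcal E_\theta\le BL\Big(\frac1{\log\kappa}+\frac{\log\kappa}\kappa+\frac1{\sqrt\kappa}\Big)\lesssim\frac{BL}{\log\kappa}.
$$

*The noiseless case.* Here $z=B/\kappa$. Let $\theta_1=4(\log\kappa)/L\in[4/L,1/2]$. For $\theta\le\theta_1$, the first term of $\mathcal E_\theta$ is at least $B/(2\theta_1)$. The function $\theta^{-1}e^{\theta L/4}$ increases for $\theta\ge4/L$. So for $\theta\ge\theta_1$, the last term is at least $\kappa z/\theta_1=B/\theta_1$. Theorem 4.6 now gives all three claims. ∎

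### A.6 Proposition 4.9 Proof

Let $\mathcal B=\{2^j:j\in\mathbb Z,\ |j|\le\lceil\log_2n\rceil\}\cup\{\infty\}$ and $D'=\log(4|\mathcal B|N^2/\delta)/n$. Then $1/n\le D'\lesssim\log(N\log(4n)/\delta)/n$.

Let $\bar{\mathcal E}(B')$ be $44$ times the rate $\mathcal E$ evaluated at $(B',D')$, where only $\theta=1$ is allowed if $B'=\infty$. This function is nondecreasing and is at least $\min\{1,\sqrt{D'}\}$. For each $B'\in\mathcal B$, run Algorithm 1 with the best tuning for $(B',D')$, and call the output $\hat\pi_{B'}$.

By Theorem 4.5 and Hoeffding's inequality, both of the following hold with probability at least $1-\delta$.

- For every $B'\ge B$ in the grid, $\|\hat\pi_{B'}-\pi^*\|\le\bar{\mathcal E}(B')$.
- For all pairs in $\Pi$, the distance averaged over the logged contexts is within $\min\{1,\sqrt{D'}\}$ of the true distance.

Output $\hat\pi_{\hat B}$ for the smallest $\hat B\in\mathcal B$ such that its empirical distance to $\hat\pi_{B'}$ is at most $3\bar{\mathcal E}(B')$ for every larger $B'\in\mathcal B$. (A run that keeps no policy returns an arbitrary member of $\Pi$.) The smallest grid point $B^\circ\ge B$ passes this test. By the triangle inequality, the error is at most $5\bar{\mathcal E}(B^\circ)$.

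It remains to check that $\bar{\mathcal E}(B^\circ)\le2\bar{\mathcal E}(B)$. This is immediate if $B^\circ\le2B$. If $B^\circ$ is the smallest grid point, then $B^\circ\le1/n\le\sqrt{D'}$, so each term containing $B^\circ$ is at most the corresponding sampling term.

If $B^\circ=\infty$, then $B>n$ and $\mathcal E_{\rm lin}>1$. Any $\theta$ with $\mathcal E_\theta<1$ satisfies $1-\theta<\theta/n$ and $e^{\theta L}<n$. Hence $\theta>1/2$ and $(1-\theta)L\le1$, which gives $\mathcal E_1\le2\mathcal E_\theta$. ∎

### A.7 Theorem 4.10 Proof

**Step 1: Discretization.** Fix $N$, $C$, $b>b(\alpha)$ and $\gamma\in(0,1)$. Constants in Steps 1–3 may depend on these quantities and on $B$ and $\alpha$, but not on $L$, the problem or the instance.

Give each pair $(s,a)$ a *label*, namely the vector $(\log(\pi(a|s)/\pi_0(a|s)))_{\pi\in\Pi}$ rounded down to multiples of $\gamma$. Let $J$ be a constant bound on the number of labels, and let $\pi_0(j|s)$ be the mass of the items with label $j$.

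Call $j$ *heavy* at $s$ if $\pi_0(j|s)\ge\gamma/J$. The other labels have total $\pi^*$-mass at most $C\gamma$. Group the contexts into at most $2^J$ *cells* according to their sets of heavy labels. Cells of probability below $\gamma2^{-J}$ contribute at most $\gamma$ to the error, so we analyze only the remaining cells.

For a cell $G$, a heavy label $j$ and $\theta\ne0$, define

$$
h_\theta(G,j)=\mathbb E\Big[\mathbf 1\{s\in G,\ (s,a)\text{ has label }j\}\,\frac{e^{\theta y}}{\pi_0(j|s)}\Big],
$$

and let $\hat h_\theta(G,j)$ be the corresponding sample mean. We use $\theta_+=B/(B+b)$ and, when $b>B$, also $\theta_-=B/(B-b)<0$. Both satisfy $|1-\theta|B=|\theta|b$.

**Step 2: Bias.** By (1), for either value of $\theta$,

$$
\pi_\beta e^{\theta y}=\pi_0(\pi^*/\pi_0)^\theta k,\qquad k=e^{\theta V+(1-\theta)u},\qquad\operatorname{osc}\log k\le|\theta|b .
$$

Let $f_j$ be the coordinate of the label $j$ that corresponds to $\pi^*$. In each context of $G$, the contributions to $e^{-\theta f_j}h_\theta(G,j)$ for different heavy labels are within a factor $e^{|\theta|(b+\gamma)}$ of each other. Averaging over contexts preserves this, so

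$$
\operatorname{osc}_j\big(\theta^{-1}\log h_\theta(G,j)-f_j\big)\le b+\gamma. \tag{12}
$$

On $G$, output the policy proportional to $\pi_0(a|s)\,\hat h_\theta(G,j)^{1/\theta}$ on the items with heavy labels. If one of the estimates is zero, output $\pi_0$.

Suppose that $\hat h_\theta/h_\theta\to1$ in probability, uniformly, for the value of $\theta$ chosen in each cell. Then (2) and (12) bound the expected error by

$$
\tanh\frac{b+2\gamma}4+(C+1)\gamma+o(1).
$$

Letting $\gamma\downarrow0$ and $b\downarrow b(\alpha)$ gives the upper bound.

**Step 3: Variance and the choice of $\theta$.** The logarithm of $(\pi^*/\pi_0)^\theta k$ has bounded oscillation. Hence $h_\theta(G,j)$ is at least a constant times $\mathbb E[\mathbf 1_Ge^{\theta y}]$. Each summand of $\hat h_\theta$ lies between $0$ and $(J/\gamma)\max_{0\le y\le L}e^{\theta y}$. Therefore

$$
\frac{\operatorname{Var}\hat h_\theta}{h_\theta^2}=O\Big(\frac{\max_{0\le y\le L}e^{\theta y}}{n\,\mathbb E[\mathbf 1_Ge^{\theta y}]}\Big). \tag{13}
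$$

If $\alpha\ge1/2$, use $\theta_+$ in every cell. The inequality $b>b(\alpha)$ gives $\theta_+<\alpha$, so (13) is $O(e^{(\theta_+-\alpha)L})=o(1)$.

If $\alpha<1/2$, then $b>B$. Let $y_0=L(b-B)/(2b)$, so that

$$
\theta_+(L-y_0)=|\theta_-|\,y_0=\frac{BL}{2b}.
$$

Use $\theta_+$ if at least half of the cell's observations have $y\ge y_0$, and use $\theta_-$ otherwise. With probability tending to one, the selected side of $y_0$ has conditional probability at least $1/3$ given $G$. For each sign with this property, (13) is $O(e^{(B/(2b)-\alpha)L})=o(1)$. Chebyshev's inequality gives the convergence required in Step 2.

**Step 4: Lower bound.** There is nothing to prove for $\alpha\ge1$. Otherwise fix $0<\epsilon<b(\alpha)$, with $\epsilon>B$ if $\alpha<1/2$. Let $\rho=B/\epsilon$.

Take the catalog $\mathbb Z_N$ with $\pi_0$ uniform, and a nonempty proper subset $I$. For $v\in\mathbb Z_N$, let $f_v=\epsilon\mathbf 1_{I+v}$ and $p_v\propto e^{f_v}$. The class $\Pi=\{p_v\}$ is admissible for $C\ge e^\epsilon$. Apply construction (9) to $f_v$, choosing $\psi$ and $\chi$ as follows.

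- If $\alpha\ge1/2$, then $\rho>1$. Use $\psi$ from Lemma A.2(i) with $L$ in place of $\ell$, and $\chi=\mathbf 1_{(-\infty,x_1]}$. Given $x\le x_1$, the law of $(a,x)$ does not depend on $v$. The complementary event has probability $O(e^{-\rho L/(1+\rho)})$, and $\rho/(1+\rho)>\alpha$.
- If $\alpha<1/2$, then $\rho<1$. Use $\psi(x)=-\rho|x|$ and $\chi=\mathbf 1_{[-L/2,\,L/2-\epsilon]}$. Given $|x|\le L/2-\epsilon$, the law of $(a,x)$ does not depend on $v$. The complementary event has probability $O(e^{-\rho L/2})$, and $\rho/2>\alpha$.

In both cases the rewards lie in an interval of length $L$ that does not depend on $v$, and we translate it to $[0,L]$. Assign independent types to $n^3$ equally likely contexts. As in Lemma A.1, repeated contexts are negligible. The law of the sample is thus within $o(1)$ in total variation of a law that does not depend on $v$.

For any distribution $q$ on $\mathbb Z_N$, the average of its cyclic shifts is $\pi_0$. Convexity gives

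$$
\frac1N\sum_vD_{\rm TV}(q,p_v)\ge D_{\rm TV}(\pi_0,p_0)=\frac{\iota e^\epsilon}{1-\iota+\iota e^\epsilon}-\iota,\qquad\iota=\frac{|I|}N .
$$

Hence $\liminf_L\mathfrak M^\circ$ is at least the right side. As $N$ grows, we can let $\iota\to1/(1+e^{\epsilon/2})$, and the right side tends to $\tanh(\epsilon/4)$. Finally let $\epsilon\uparrow b(\alpha)$. ∎

### A.8 Corollary 5.1 Proof

Use Lemma A.2(i) with $\rho=1/\epsilon$ and $\ell=L-\log2$. The condition on $n$ gives

$$
\mathsf H^2(P,\tilde P)\le26\epsilon^2e^{-L/(1+\epsilon)}\le D/4=CD/8 .
$$

The instances of Lemma A.1 therefore force an expected error of at least $\epsilon/20$.

The function $\phi$ is $(1+\rho)$-Lipschitz, so within a context the rewards of items $+1$ and $-1$ differ by at most $1+\epsilon\le2$. Since $C=2$, the reward of item $0$ lies between them. Subtracting the smallest reward in each context leaves $\pi^*$ unchanged and places all rewards in $[0,2]$. Proposition 4.1 then applies with $L=2$. ∎
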